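\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Equilibria of a growth model with a common externality via a separation argument}
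\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the existence and uniqueness theorem of Lavigne, Petit and Warin for a mean-field game of growth, in which countries interact through an externality subject to common noise. Under their standing concavity and regularity assumptions, we prove that a weak equilibrium exists on every finite horizon. The proof separates two convex sets in $\R^N$. It uses no topological fixed-point theorem, no discretisation of the common noise and no decoupling field. Under their $L^2$-monotonicity condition, the equilibrium is strong and unique. The same holds under their contraction condition once its constants are corrected, and an example shows that a correction is necessary.
\end{abstract}

\section{Introduction}

Mean-field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria in a continuum of small agents. Existence is usually proved by applying the theorem of Schauder or Kakutani to the best response map. With a common noise, this map acts on random flows of measures, and the required compactness is lost.

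Carmona, Delarue and Lacker \cite{CDL} met this difficulty with the notion of weak equilibrium. They discretise the common noise, find a fixed point of each discretised game, and identify a limit in law. Carmona and Delarue \cite[Chapters 1--3]{CD} develop this programme with forward-backward stochastic differential equations (FBSDEs). Other approaches need more structure or treat another problem. Ahuja \cite{Ahuja} and Bertucci and Meynard \cite{BM} assume monotonicity. Tangpi and Wang \cite{TW} avoid discretisation through Malliavin calculus, for games in which the law is conditioned only on the current common state. Bayraktar, He, Yu and Yuan \cite{BHYY} apply Kakutani's theorem when the common noise is a fixed rough path.

In this note we consider the multi-sector growth model of Lavigne, Petit and Warin \cite{LPW}, in which the capital of all countries feeds a noisy externality such as pollution. Their main result on arbitrary horizons is that a weak equilibrium exists \cite[Theorem 4.4]{LPW}, and that under a monotonicity condition there is a unique strong one \cite[Theorem 4.5 and Corollary 4.2]{LPW}. They establish the regularity of the optimal feedback and then appeal to four theorems of \cite{CD}: Theorems 1.53 and 1.60 on FBSDEs in a random environment, the existence Theorem 3.1, and Theorem 2.29 on the passage from weak to strong solutions. They also treat small couplings by contraction \cite[Theorem 4.2]{LPW}.

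\paragraph{Contributions.}
We replace this chain of results with a direct argument. Let $Q$ be the joint law of the common noise and of the behaviour of the population. What a country loses by switching to a rule $\beta$ is affine in $Q$ and convex in $\beta$. By separation, it is therefore enough to find, for each single $\beta$, a law under which switching to $\beta$ gains nothing. For this, let the whole population follow $\beta$. This looks circular, since $\beta$ observes the population. In continuous time, however, one only needs to test step rules that observe the strict past, and the circle becomes a finite forward recursion.

Under the standing assumptions of Section \ref{sec:assumptions}, we obtain the following.
\begin{itemize}
\item A weak equilibrium exists (Theorem \ref{thm:weak}). We do not need the differentiability of the drift of the externality, assumed in \cite[Theorem 4.4]{LPW}. Nor do we need a bounded marginal terminal reward, which is used in the proofs of \cite{LPW}.
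\item Under the monotonicity condition of \cite{LPW}, there is a unique strong equilibrium (Theorem \ref{thm:strong}).
\item The same theorem covers small couplings, but with constants that differ from those printed in \cite[Theorem 4.2]{LPW}. We do not prove the printed version: the example at the end of this note shows that its uniqueness claim can fail.
\end{itemize}
The proofs rely only on standard material, such as Prokhorov's theorem, martingale representation, and the well-posedness of Lipschitz SDEs and linear BSDEs.

The use of duality in place of a fixed point comes from the existence proofs for correlated equilibria of Hart and Schmeidler \cite{HS} and Nau and McCardle \cite{NM}; see also Stoltz and Lugosi \cite{SL}. The closest work is that of Campi, Cannerozzi and Fischer \cite{CCF}, who obtain coarse correlated solutions of continuous-time MFGs from a minimax theorem. Their deviating player does not observe the random flow of measures. Ours does, as a weak equilibrium requires, and the forward recursion is what makes this possible. We have not found this route to weak equilibria in the literature.

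The other ingredients are known. The canonical spaces, the approximation by continuous adapted rules and the removal of private randomisation by convexity follow \cite{CDL}. The uniqueness computations are those of \cite{LPW}, where the monotone case follows \cite{BM}. The passage to strong solutions is the argument of Yamada and Watanabe \cite{YW}, adapted to MFGs in \cite{CDL}. We prove each of these in the form that we use.

\paragraph{Structure of the paper.}
Section \ref{sec:notations} fixes the notations and Section \ref{sec:model} recalls the model. Section \ref{sec:analysis} contains the assumptions, statements and proofs. The separation argument is in Section \ref{sec:weak}.

\section{Notations}\label{sec:notations}

We write $|\cdot|$ for the Euclidean norm, $\one=(1,\dots,1)$, and $\diag(z)$ for the vector of diagonal entries of a matrix $z$. Inequalities between vectors and positive parts are taken componentwise. The Lipschitz constant of $f$ in the variable $x$ is $C_{f,x}$. The letter $C$ denotes a constant that depends only on the data. The set $\mathcal P(\mathsf X)$ of probability measures on a Polish space $\mathsf X$ carries the weak topology.

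\paragraph{Spaces of random processes.}
Given a filtration $\F$, the spaces $L^2(\F)$ and $S^2(\F)$ consist of the progressively measurable processes $X$ with $\E\int_0^T|X_t|^2\dd t<\infty$ and $\E\sup_{t\le T}|X_t|^2<\infty$, respectively. Relations between elements of $L^2(\F)$ hold $\dd t\otimes\dd\bP$-almost everywhere.

\section{Technological investment model}\label{sec:model}

This section recalls the model of \cite{LPW} and writes its dynamics in pathwise form.

\paragraph{Stochastic context (S).}
Fix $T>0$. A \emph{set-up} $(\Omega,\cF,\F,\bP)$ is the product, augmented in the usual way, of two filtered probability spaces. The first, $(\Omega^0,\cF^0,\F^0,\bP^0)$, carries a $d$-dimensional Brownian motion $W^0$ and an $\cF^0_0$-measurable variable $\eta\in\R^d_+$. The second, $(\Omega^1,\cF^1,\F^1,\bP^1)$, carries an $n$-dimensional Brownian motion $W$ and an $\cF^1_0$-measurable variable $\kappa\in\R^n_+$. The laws of $\eta$ and $\kappa$ are prescribed and have finite second moments. We write $\E^1$ for integration over $\Omega^1$, so that $\E^1[X_t]=\E[X_t|\cF^0_t]$ for adapted integrable $X$.

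The \emph{noises} $w^0=(\eta,W^0)$ and $w=(\kappa,W)$ take values in
\[
\sW^0=\R^d_+\times C([0,T],\R^d),\qquad \sW=\R^n_+\times C([0,T],\R^n).
\]
Their laws are $\pi^0$ and $\pi$. We set $w^0_{|t}=(\eta,W^0_{\cdot\wedge t})$ and $w_{|t}=(\kappa,W_{\cdot\wedge t})$.

\subsection{Representative country}

\paragraph{Capital dynamics.}
An investment $a\in L^2(\F)$ with values in $\R^n_+$ generates the capital $k=k^a$ given by
\[
\dd k_t=(a_t-\delta k_t)\dd t+\sigma(k_t)\dd W_t,\qquad k_0=\kappa .
\]
Here $\delta$ and $\sigma(k)$ are diagonal matrices with entries $\delta_i>0$ and $\sigma_ik^i$, and we put $\hat\sigma=\sigma(\one)$. By variation of constants,
\begin{equation}\label{eq:k}
k^i_t=G^i_t\Big(\kappa^i+\int_0^t\frac{a^i_s}{G^i_s}\dd s\Big),\qquad
G^i_t=e^{\sigma_iW^i_t-(\delta_i+\sigma_i^2/2)t}.
\end{equation}

\paragraph{Objective of each country.}
Let $\theta>0$, $\rho\in\R$ and $K(a)=-\sum_ia^i\ln a^i$. Given an externality $p\in S^2(\F)$ with values in $\R^d_+$, an investment $a$ is \emph{admissible} if the consumption $c_t=F(k^a_t,p_t)-\one\cdot a_t$ is non-negative. A country solves
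\begin{equation}\label{eq:P}\tag{P}
\sup_{a\text{ admissible}}J[p](a),\qquad
J[p](a)=\E\Big[\int_0^Te^{-\rho t}\big(u(c_t)+\theta K(a_t)\big)\dd t+e^{-\rho T}g(k^a_T,p_T)\Big].
\end{equation}

\subsection{Externality and equilibrium}

\paragraph{Externality.}
Given an aggregate contribution $e$, the externality follows
\[
\dd p_t=\Phi(e_t,p_t)\dd t+\gamma(p_t)\dd W^0_t,\qquad p_0=\eta,
\]
where $\gamma(p)$ is diagonal with entries $\gamma_ip^i$. Equivalently, it solves path by path the ordinary integral equation
\begin{equation}\label{eq:p}
p^i_t=G^{0,i}_t\Big(\eta^i+\int_0^t\frac{\Phi^i(e_s,p_s)}{G^{0,i}_s}\dd s\Big),\qquad
G^{0,i}_t=e^{\gamma_iW^{0,i}_t-\gamma_i^2t/2}.
\end{equation}

\paragraph{Nash equilibrium.}
The game consists in finding $(a,p)$ such that
\begin{equation}\label{eq:N}\tag{N}
a\text{ solves \eqref{eq:P}},\qquad p\text{ solves \eqref{eq:p} with }e_t=\E^1[\phi(k^a_t)].
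\end{equation}

\section{Mathematical analysis}\label{sec:analysis}

Section \ref{sec:assumptions} lists the assumptions, and Section \ref{sec:smp} introduces the FBSDE that defines equilibria. Section \ref{sec:truncation} removes the budget constraint and the singularity of $u$. Weak existence is proved in Section \ref{sec:weak}, and strong existence and uniqueness in Section \ref{sec:strong}.

\subsection{Assumptions}\label{sec:assumptions}

The following assumptions hold throughout. They are implied by those of \cite[Section 4.1]{LPW}.

\paragraph{Utility function.}
The function $u\colon(0,\infty)\to\R$ is $C^1$, increasing and strictly concave, and $u'(0^+)=+\infty$. We set $u(0)=u(0^+)$, and $u'(c)=+\infty$ for $c\le0$.

\paragraph{Production function and terminal reward.}
The functions $F,g\colon\R^n_+\times\R^d_+\to\R$ are $C^1$, and they are non-decreasing and concave in $k$. Moreover, $F$ and $\nabla g$ are Lipschitz, and $F\ge\underline F>0$.

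\paragraph{Externality.}
The maps $\phi\colon\R^n_+\to\R^d_+$ and $\Phi\colon\R^d_+\times\R^d_+\to\R^d$ are Lipschitz, and $\Phi^i(e,p)\ge0$ whenever $p^i=0$. Thus, for each integrable path $e$, equation \eqref{eq:p} has a unique solution in $\R^d_+$.

\subsection{Stochastic maximum principle}\label{sec:smp}

Fix $(k,p,y)\in\R^n_+\times\R^d_+\times\R^n$, and let
\[
\cH(k,p,y)=\sup\big\{a\cdot y+u(F(k,p)-\one\cdot a)+\theta K(a)\;:\;a\ge0,\ \one\cdot a\le F(k,p)\big\}.
\]
The map $c\mapsto c+\sum_i\exp((y^i-u'(c))/\theta-1)$ is an increasing bijection of $(0,\infty)$. Hence exactly one $a$ satisfies
\begin{equation}\label{eq:foc}
c:=F(k,p)-\one\cdot a>0,\qquad a^i=\exp\Big(\frac{y^i-u'(c)}{\theta}-1\Big),\quad 1\le i\le n,
\end{equation}
and it is continuous in $(k,p,y)$. It is a critical point of a strictly concave function, so it is the maximiser in $\cH$. We denote it by $\hat a(k,p,y)$ and put $\upsilon(k,p,y)=u'(c)\nabla_kF(k,p)$. By the envelope theorem, $\hat a=\nabla_y\cH$ and $\upsilon=\nabla_k\cH$.

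The Pontryagin system of the game is
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
\dd k_t&=\big(\hat a(k_t,p_t,y_t)-\delta k_t\big)\dd t+\sigma(k_t)\dd W_t,\\
-\dd y_t&=\big(\upsilon(k_t,p_t,y_t)-(\delta+\rho)y_t+\diag(\hat\sigma z_t)\big)\dd t-z_t\dd W_t-z^0_t\dd W^0_t-\dd M_t,\\
\dd p_t&=\Phi\big(\E^1[\phi(k_t)],p_t\big)\dd t+\gamma(p_t)\dd W^0_t,
\end{aligned}
\right.
\end{equation}
with $k_0=\kappa$, $y_T=\nabla_kg(k_T,p_T)$ and $p_0=\eta$. In a \emph{solution}, we require $k,p,y\in S^2(\F)$ and $z,z^0\in L^2(\F)$, and $M$ is a square-integrable c\`adl\`ag martingale with $M_0=0$ and zero covariation with $(W,W^0)$. The next definition restates \cite[Definitions 4.1 and 4.2]{LPW}.

\begin{definition}\label{def:eq}
A \emph{strong equilibrium} on a given set-up is a solution of \eqref{eq:fbsde} with $M=0$. A \emph{weak equilibrium} is a set-up together with a solution of \eqref{eq:fbsde} that is \emph{compatible}: every martingale of the augmented filtration generated by
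\begin{equation}\label{eq:compat}
\Big(w^0_{|t},\ \mathcal L\big((k,W)_{\cdot\wedge t}\,\big|\,\cF^0\big),\ w_{|t}\Big)_{t\le T}
\end{equation}
is an $\F$-martingale.
\end{definition}

\paragraph{A bound on marginal utility.}
Let $a\ge0$, $c=F(k,p)-\one\cdot a$ and $\lambda\in\R$ satisfy the following weakening of \eqref{eq:foc}:
\begin{equation}\label{eq:sub}
0\le\lambda\le u'(c),\qquad a^i\le\exp\Big(\frac{y^i-\lambda}{\theta}-1\Big),\quad 1\le i\le n.
\end{equation}
If $c\ge\underline F/2$, then $\lambda\le u'(\underline F/2)$. Otherwise $a^i>\underline F/(2n)$ for some $i$, and then $\lambda\le y^i+\theta\ln(2n/\underline F)$. In both cases,
\begin{equation}\label{eq:lambda}
\lambda\le C+|y|.
\end{equation}

\paragraph{The adjoint equation.}
Let $a$ be an investment, $k=k^a$, $p$ an externality and $\lambda\in L^2(\F)$. Consider the second line of \eqref{eq:fbsde}, with its terminal condition and with $\lambda_t\nabla_kF(k_t,p_t)$ in place of $\upsilon$. This is a linear BSDE with constant coefficients and square-integrable data. It therefore has a unique solution $(y,z,z^0,M)$ in the above spaces \cite[Section 5]{EPQ}. We call $y$ the \emph{adjoint of $\lambda$}. It\^o's formula for $e^{Ct}|y_t|^2$ gives
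\begin{equation}\label{eq:bsde}
|y_t|^2\le C\,\E\Big[|y_T|^2+\int_t^T\lambda_s^2\dd s\,\Big|\,\cF_t\Big].
\end{equation}
For another investment $b$, put $h=k^b-k^a$. It\^o's formula for $e^{-\rho t}y_t\cdot h_t$ gives
\begin{equation}\label{eq:duality}
\E\Big[e^{-\rho T}y_T\cdot h_T+\int_0^Te^{-\rho t}\lambda_t\nabla_kF(k_t,p_t)\cdot h_t\,\dd t\Big]
=\E\int_0^Te^{-\rho t}y_t\cdot(b_t-a_t)\dd t .
\end{equation}

\begin{proposition}\label{prop:sufficient}
Let $p$ be given. If the first two lines of \eqref{eq:fbsde} hold with their boundary conditions, then $a=\hat a(k,p,y)$ is the unique solution of \eqref{eq:P}.
\end{proposition}

\begin{proof}
By \eqref{eq:lambda}, $\lambda=u'(c)$ belongs to $L^2(\F)$. Since $u(c)\ge u(1)-u'(c)$, the value $J[p](a)$ is finite. For admissible $b$, concavity and \eqref{eq:duality} bound $J[p](b)-J[p](a)$ from above by
\begin{equation}\label{eq:I}
I(b):=\E\int_0^Te^{-\rho t}\big[(y_t-\lambda_t\one)\cdot(b_t-a_t)+\theta K(b_t)-\theta K(a_t)\big]\dd t.
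\end{equation}
By \eqref{eq:foc}, the integrand is negative wherever $b_t\ne a_t$.
\end{proof}

\subsection{Bounds and truncation}\label{sec:truncation}

In this section we cap investment and marginal utility at levels that an optimal country never reaches.

\begin{lemma}\label{lem:bound}
Let $y$ be the adjoint of $\lambda$, and suppose that \eqref{eq:sub} holds almost everywhere. Then, for a constant $C_*>0$ that depends only on the data,
\[
|y_t|+\lambda_t\le C_*\,\E\big[1+|\nabla_kg(k_T,p_T)|^2\,\big|\,\cF_t\big]^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $O\in\cF_t$, and let $\psi(s)=\E[1_O|y_s|^2]$ for $s\ge t$. By \eqref{eq:bsde} and \eqref{eq:lambda},
\[
\psi(s)\le C\,\E[1_O(1+|y_T|^2)]+C\int_s^T\psi(r)\dd r .
\]
Gr\"onwall's lemma gives the bound on $y_t$, and \eqref{eq:lambda} then gives the bound on $\lambda_t$.
\end{proof}

\paragraph{The caps.}
Choose $L$ such that, for all $k$, $p$ and all $\mu\in\mathcal P(\R^n_+)$ with a first moment,
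\[
1+F(k,p)+|\nabla_kg(k,p)|\le L(1+|k|+|p|),\qquad
\Big|\Phi\Big(\int\phi\,\dd\mu,p\Big)\Big|\le L\Big(1+\int|x|\mu(\dd x)+|p|\Big).
\]
Let $(\bar k,\bar p)$ start from $(\kappa,\eta)$ and solve the Lipschitz forward system
\begin{gather*}
\dd\bar k_t=(R_t\one-\delta\bar k_t)\dd t+\sigma(\bar k_t)\dd W_t,\qquad
\dd\bar p_t=\E^1[R_t]\one\,\dd t+\gamma(\bar p_t)\dd W^0_t,\\
R_t=L(1+|\bar k_t|+|\bar p_t|).
\end{gather*}
Set $S_t=2C_*\E[R_T^2|\cF_t]^{1/2}$. Then $R\in S^2(\F)$ and $S\in L^2(\F)$. Both have continuous paths and are non-anticipative functions of the noises, the same on every set-up.

By \eqref{eq:k}, $0\le a\le R\one$ implies $0\le k^a\le\bar k$. If also $0\le p\le\bar p$, then
\begin{equation}\label{eq:R}
1+F(k^a_t,p_t)+|\nabla_kg(k^a_t,p_t)|\le R_t .
\end{equation}

\paragraph{The truncated problem.}
For $s>0$ and $c\in\R$, let
\[
u_s(c)=\int_0^c\min(u'(x),s)\,\dd x .
\]
This function is $C^1$, increasing, concave and $s$-Lipschitz on $\R$. Let $\tilde J[p]$ be the criterion $J[p]$ with $u_{S_t}(c_t)$ in place of $u(c_t)$. The \emph{truncated problem} is to maximise $\tilde J[p]$ over the investments with $0\le a\le R\one$, with no budget constraint.

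\begin{proposition}\label{prop:necessary}
Let $0\le p\le\bar p$, and let $a$ solve the truncated problem. Then there is $(y,z,z^0,M)$ such that $a=\hat a(k^a,p,y)$ and the first two lines of \eqref{eq:fbsde} hold with their boundary conditions.
\end{proposition}

\begin{proof}
Let $y$ be the adjoint of $\lambda=\min(u'(c),S)$. For $0\le b\le R\one$, the quotient
\[
\varepsilon^{-1}\big(\tilde J[p](a+\varepsilon(b-a))-\tilde J[p](a)\big),\qquad 0<\varepsilon\le1,
\]
is non-positive. By concavity, the difference quotient of $K$ is at least $K(b)-K(a)$. The other terms are dominated by $C(\int_0^TS_tR_t\dd t+R_T^2)$ and converge as $\varepsilon\to0$. Using \eqref{eq:duality}, we get $I(b)\le0$, with $I$ as in \eqref{eq:I}. Taking for $b$ the pointwise maximiser of the integrand shows that
\[
a^i_t=\min\Big(R_t,\ \exp\Big(\frac{y^i_t-\lambda_t}{\theta}-1\Big)\Big).
\]
Thus \eqref{eq:sub} holds, and Lemma \ref{lem:bound} and \eqref{eq:R} give $\lambda\le S/2$. Hence $\lambda=u'(c)$ and $c>0$. It follows that $a^i<F(k^a,p)\le R$. So neither cap is active, and \eqref{eq:foc} holds.
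\end{proof}

The next corollary links \eqref{eq:N} to \eqref{eq:fbsde}. It is not needed for the existence proof.

\begin{corollary}\label{cor:N}
A pair $(a,p)$ solves \eqref{eq:N} if and only if $a=\hat a(k,p,y)$ for a solution $(k,p,y,z,z^0,M)$ of \eqref{eq:fbsde}.
\end{corollary}

\begin{proof}
Sufficiency is Proposition \ref{prop:sufficient}. Conversely, let $(a,p)$ solve \eqref{eq:N}, and put $\zeta=|(k^a-\bar k)^+|+|(p-\bar p)^+|$. The budget constraint and the choice of $L$ give
\[
a^i-R\le L\zeta,\qquad \Phi^i(e,p)-\E^1[R]\le L\,\E^1[\zeta].
\]
By \eqref{eq:k} and \eqref{eq:p}, $\E\zeta_t\le C\int_0^t\E\zeta_s\dd s$. Hence $\zeta=0$ and $p\le\bar p$. The truncated problem has a solution, since it maximises a continuous concave function on a bounded closed convex subset of $L^2(\F)$. By Propositions \ref{prop:necessary} and \ref{prop:sufficient}, this solution has the required form and equals $a$.
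\end{proof}

\subsection{Existence of a weak equilibrium}\label{sec:weak}

We begin with a standard fact on Young measures (see \cite{Balder}).

\begin{lemma}\label{lem:young}
Let $\mathsf X$ be Polish, $\mathsf Y$ compact metric and $P\in\mathcal P(\mathsf X)$. The laws on $\mathsf X\times\mathsf Y$ with first marginal $P$ form a compact set. If $h(x,y)$ is Borel, upper semicontinuous in $y$, and $|h(x,y)|\le\Lambda(x)$ with $\Lambda\in L^1(P)$, then $\mu\mapsto\int h\,\dd\mu$ is upper semicontinuous on this set.
\end{lemma}

\begin{proof}
The set is closed and tight, hence compact. If $h$ is continuous in $y$, then $x\mapsto h(x,\cdot)$ lies in $L^1(P;C(\mathsf Y))$, where bounded continuous maps are dense. The functional is then continuous, as a uniform limit of continuous functionals.

In general, $h$ is the decreasing limit of $h_l(x,y)=\max_{y'}\{h(x,y')-l\operatorname{dist}(y,y')\}$. These functions are universally measurable in $x$, continuous in $y$ and dominated by $\Lambda$. The functional is thus an infimum of continuous functionals.
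\end{proof}

\paragraph{Canonical spaces.}
We write investments as $a=R\alpha$, where $\alpha$ belongs to
\[
\sA=\{\alpha\in L^2([0,T],\R^n):0\le\alpha\le\one\}.
\]
We give $\sA$ the weak topology, which makes it compact and metrisable, and we write $\|\alpha\|$ for the $L^2$ norm. Put $\alpha_{|t}=\alpha1_{[0,t]}$. For $m\in\mathcal P(\sW\times\sA)$, let $m_{|t}$ be the law of $(w_{|t},\alpha_{|t})$ under $m$. These stopping maps are continuous. We define two sets.
\begin{itemize}
\item $\cM$ is the set of $m\in\mathcal P(\sW\times\sA)$ with first marginal $\pi$ under which, for each $t$, the increments of $W$ after $t$ are independent of $(w_{|t},\alpha_{|t})$. An element of $\cM$ describes the behaviour of the population.
\item $\cQ$ is the set of $Q\in\mathcal P(\sW^0\times\cM)$ with first marginal $\pi^0$ under which, for each $t$, the increments of $W^0$ after $t$ are independent of $(w^0_{|t},m_{|t})$.
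\end{itemize}
Independence means that $\E[(\psi-\E\psi)\chi]=0$ for all bounded continuous functions $\psi$ of the increments and $\chi$ of the past. The number $\E\psi$ is fixed by the first marginal, so these constraints are linear and closed. By Lemma \ref{lem:young}, first $\cM$ and then $\cQ$ are convex and compact.

\paragraph{The pathwise reward.}
Given $(w^0,w,\alpha)$, define $k$ by \eqref{eq:k} with $a=R\alpha$. Given $(w^0,m)$, define $p$ by \eqref{eq:p} with
\[
e_t=\int\phi\big(k_t(w^0,w,\alpha)\big)\,m(\dd w,\dd\alpha).
\]
The reward of a country that plays $\alpha$ in the population $m$ is
\[
j(m,\alpha)=\int_0^Te^{-\rho t}\Big(u_{S_t}\big(F(k_t,p_t)-\one\cdot a_t\big)+\theta K(a_t)\Big)\dd t+e^{-\rho T}g(k_T,p_T).
\]
It is a Borel function of $(w^0,m,w,\alpha)$, and we omit the noises from the notation.

\begin{lemma}\label{lem:j}
Outside a $\pi^0\otimes\pi$-null set of noises, the following holds for all $m\in\cM$ and $\alpha\in\sA$.
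\begin{itemize}
\item[i)] $0\le p\le\bar p$ and $|j|\le C\big(\sup_tR_t^2+\int_0^TS_t^2\dd t\big)$.
\item[ii)] $j+\theta_0\|\alpha\|^2$ is concave in $\alpha$, where $\theta_0=\theta e^{-|\rho|T}/2$.
\item[iii)] $j$ is norm-continuous in $\alpha$, and continuous in $m$ uniformly in $\alpha$. It is upper semicontinuous on $\cM\times\sA$.
\end{itemize}
\end{lemma}

\begin{proof}
i) We have $0\le k\le\bar k$, and $m$ has first marginal $\pi$. Hence $\Phi^i(e_t,p_t)\le\E^1[R_t]+L|(p_t-\bar p_t)^+|$. Gr\"onwall's lemma in \eqref{eq:p} gives $p\le\bar p$. The bound on $j$ follows from \eqref{eq:R}, from $|u_s(c)|\le s|c|$, and from the at most quadratic growth of $K$ and $g$.

ii) The capital $k$ is affine in $\alpha$, the functions $F$ and $g$ are concave in $k$, and $u_s$ is increasing and concave. Moreover, $x\mapsto R_tx\ln(R_tx)$ has second derivative $R_t/x\ge1$ on $(0,1]$.

iii) Norm-continuity in $\alpha$ follows from dominated convergence. By \eqref{eq:k}, $k_t$ is weakly continuous in $\alpha$. It is dominated by $\sup_s|\bar k_s|$, which is $\pi$-integrable for almost every $w^0$. Lemma \ref{lem:young}, applied to $\pm\phi^i(k_t)$, shows that each $e_t$ is continuous in $m$. So $e$ is continuous in $m$ for the $L^1$ norm and, by Gr\"onwall's lemma, $p$ is continuous in $m$ for the uniform norm. If $p'$ corresponds to $m'$, then
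\[
|j(m,\alpha)-j(m',\alpha)|\le C\Big(R_T+\int_0^TS_t\dd t\Big)\sup_t|p_t-p'_t|,
\]
which gives continuity in $m$ uniformly in $\alpha$. The last claim follows, because a concave norm-continuous function on $\sA$ is weakly upper semicontinuous.
\end{proof}

\begin{theorem}\label{thm:weak}
Under the assumptions of Section \ref{sec:assumptions}, for every $T>0$ the game has a weak equilibrium.
\end{theorem}

\begin{proof}
A \emph{step rule} is a map $\beta\colon\sW^0\times\cM\times\sW\to\sA$ of the form
\[
\beta_t=b_l\big(w^0_{|t_l},m_{|t_l},w_{|t_l}\big)\quad\text{for }t_l<t\le t_{l+1},
\]
where $(t_l)$ is a finite partition of $[0,T]$ and each $b_l\colon\sW^0\times\mathcal P(\sW\times\sA)\times\sW\to[0,1]^n$ is continuous. Passing to common refinements shows that step rules form a convex set.

For $Q\in\cQ$, let $\hat Q=Q(\dd w^0,\dd m)\,m(\dd w,\dd\alpha)$. The map $Q\mapsto\hat Q$ is affine and continuous, and $(w^0,m,w)$ has law $Q\otimes\pi$ under $\hat Q$. The loss from switching to a step rule $\beta$ is
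\[
D(Q,\beta)=\int\big[j(m,\alpha)-j(m,\beta)\big]\dd\hat Q .
\]
It is affine in $Q$ and convex in $\beta$. It is also upper semicontinuous in $Q$: by Lemma \ref{lem:j}, we may apply Lemma \ref{lem:young} with $\mathsf X=\sW^0\times\sW$ and $\mathsf Y=\cM\times\sA$.

\medskip\noindent
\textit{Step 1: For each step rule $\beta$, there is $Q\in\cQ$ with $D(Q,\beta)=0$.}
We define $\alpha(w^0,w)\in\sA$ one interval at a time, starting from $\alpha_{|0}=0$. Once $\alpha_{|t_l}$ is known, let $\mu_l(w^0)$ be the law of $(w_{|t_l},\alpha_{|t_l}(w^0,w))$ under $\pi(\dd w)$, and set
\[
\alpha_t(w^0,w)=b_l\big(w^0_{|t_l},\mu_l(w^0),w_{|t_l}\big)\quad\text{for }t_l<t\le t_{l+1}.
\]
By induction, $\alpha_{|t}$ is a Borel function of $(w^0_{|t},w_{|t})$. Hence the law $m(w^0)$ of $(w,\alpha(w^0,w))$ under $\pi(\dd w)$ belongs to $\cM$, and $m(w^0)_{|t}$ depends only on $w^0_{|t}$. So the law $Q$ of $(w^0,m(w^0))$ under $\pi^0$ belongs to $\cQ$. Since $m(w^0)_{|t_l}=\mu_l(w^0)$, we have $\alpha=\beta$ almost surely under $\hat Q$. Thus $D(Q,\beta)=0$.

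\medskip\noindent
\textit{Step 2: There is $Q\in\cQ$ with $D(Q,\beta)\ge0$ for every step rule $\beta$.}
Otherwise the open sets $\{D(\cdot,\beta)<0\}$ cover the compact set $\cQ$. Take a finite subcover, indexed by $\beta^1,\dots,\beta^N$. The function $\min_lD(\cdot,\beta^l)$ is negative and upper semicontinuous, so it is at most $-\varepsilon$ for some $\varepsilon>0$. The convex sets
\[
\big\{(D(Q,\beta^l))_{l\le N}:Q\in\cQ\big\}\qquad\text{and}\qquad(-\varepsilon,\infty)^N
\]
are then disjoint. A separating hyperplane gives weights $r_l\ge0$, of sum one, such that
\[
D\Big(Q,\sum_lr_l\beta^l\Big)\le\sum_lr_lD(Q,\beta^l)\le-\varepsilon\qquad\text{for all }Q\in\cQ .
\]
This contradicts Step 1.

\medskip\noindent
\textit{Step 3: No adapted deviation is profitable.}
Fix $Q$ from Step 2. Take $(\Omega^0,\bP^0)=(\sW^0\times\cM,Q)$ and $(\Omega^1,\bP^1)=(\sW,\pi)$, with the augmented filtrations generated by $(w^0_{|t},m_{|t})$ and by $w_{|t}$. This is a set-up, by the definition of $\cQ$.

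Step rules are dense, for the norm of $L^2(\F)$, among the progressively measurable processes $\beta$ with values in $[0,1]^n$. Indeed, on a fine uniform grid, first replace $\beta$ on $(t_l,t_{l+1}]$ with its average over the preceding interval, and with $0$ on the first interval. This average is $\cF_{t_l-}$-measurable, so it is almost surely a Borel function of $(w^0_{|t_l},m_{|t_l},w_{|t_l})$. Then approximate that function in $L^2$ by continuous ones with values in $[0,1]^n$. By Step 2, Lemma \ref{lem:j} and dominated convergence,
\begin{equation}\label{eq:optimal}
\E[j(m,\beta)]\le\int j(m,\alpha)\,\dd\hat Q\qquad\text{for all such }\beta .
\end{equation}

\medskip\noindent
\textit{Step 4: Countries do not randomise.}
Let $\bar\alpha$ be the conditional expectation of $\alpha$ given $(w^0,m,w)$ under $\hat Q$. We first check that it is adapted. Under each $m\in\cM$, conditioning $\int_0^t\alpha_s\dd s$ on $w$ is the same as conditioning it on $w_{|t}$. So, if $(h_l(w_{|t}))_l$ is an orthonormal basis of the square-integrable functions of $w_{|t}$,
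\[
\int_0^t\bar\alpha_s\dd s=\sum_lh_l(w_{|t})\int\Big(h_l(w')\int_0^t\alpha'_s\dd s\Big)m_{|t}(\dd w',\dd\alpha')\quad\text{in }L^2(\bP).
\]
Every term is $\cF_t$-measurable. Taking left derivatives in $t$ gives a progressively measurable version of $\bar\alpha$.

Now \eqref{eq:optimal}, Jensen's inequality and Lemma \ref{lem:j} ii) give
\[
\E[j(m,\bar\alpha)]\le\int j(m,\alpha)\,\dd\hat Q\le\E[j(m,\bar\alpha)]-\theta_0\int\|\alpha-\bar\alpha\|^2\dd\hat Q .
\]
Hence $\alpha=\bar\alpha$ almost surely under $\hat Q$. In other words, for $Q$-almost every $(w^0,m)$,
\begin{equation}\label{eq:consistent}
m\text{ is the law of }\big(w,\bar\alpha(w^0,m,w)\big)\text{ under }\pi(\dd w).
\end{equation}

\medskip\noindent
\textit{Step 5: Conclusion.}
Let $a=R\bar\alpha$, $k=k^a$ and $p=p(w^0,m)$. By \eqref{eq:consistent}, $e_t=\E^1[\phi(k_t)]$. So $p$ is adapted and satisfies the third line of \eqref{eq:fbsde}. By \eqref{eq:optimal} and Step 4, $a$ solves the truncated problem, and Proposition \ref{prop:necessary} gives the first two lines.

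It remains to check compatibility. By \eqref{eq:k}, $\kappa=k_0$ and $\bar\alpha^i_s=(G^i_s/R_s)\frac{\dd}{\dd s}(k^i_s/G^i_s)$. Thus $(w_{|t},\bar\alpha_{|t})$ is a measurable function of $w^0_{|t}$ and $(k,W)_{\cdot\wedge t}$. By \eqref{eq:consistent}, $m_{|t}$ is then a measurable function of the first two entries of \eqref{eq:compat}. The augmented filtration generated by \eqref{eq:compat} is therefore $\F$ itself.
\end{proof}

\subsection{Strong existence and uniqueness}\label{sec:strong}

We consider two regimes. The symbol $\Delta$ denotes the difference between the values of a quantity at $(k,p,y)$ and at $(k',p',y')$. The first regime is \cite[Assumption 4.1]{LPW}.

\begin{assumption}[$L^2$-monotonicity]\label{ass:monotone}
There are symmetric positive definite matrices $A$ and $B$ with the following property. Let $k,k'\in\R^n_+$ and $y,y'\in\R^n$ be square-integrable random variables, let $p,p'\in\R^d_+$ be deterministic, and put $\Delta\Phi=\Phi(\E[\phi(k)],p)-\Phi(\E[\phi(k')],p')$. Then
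\begin{equation}\label{eq:terminal}
\E\big[\Delta k\cdot\Delta\nabla_kg-\tfrac12\Delta p^\top A\Delta p-\tfrac12\Delta k^\top B\Delta k\big]\le0 .
\end{equation}
Moreover, $\E[\Xi]>0$ unless $(k,p,y)=(k',p',y')$ almost surely, where
\begin{align*}
\Xi={}&\Delta\hat a\cdot\Delta y-\Delta\upsilon\cdot\Delta k
+\Delta p^\top A\big(\tfrac\rho2\Delta p-\Delta\Phi\big)
+\Delta k^\top B\big((\tfrac\rho2+\delta)\Delta k-\Delta\hat a\big)\\
&-\tfrac12\Tr\big(\gamma(\Delta p)^\top A\gamma(\Delta p)\big)
-\tfrac12\Tr\big(\sigma(\Delta k)^\top B\sigma(\Delta k)\big).
\end{align*}
\end{assumption}

In \cite[Corollary 4.2]{LPW}, this condition is written with the running cost $f=-u(F-\one\cdot a)-\theta K(a)$. The two forms are the same: by \eqref{eq:foc}, $a=\hat a(k,p,y)$ if and only if $y=\nabla_af(a,k,p)$, and then $\upsilon=-\nabla_kf$.

For the second regime, let $\mathcal Y\subset\R^n$ contain the values of $y$ for all solutions of \eqref{eq:fbsde} on all set-ups. If $\nabla_kg$ is bounded, one may take a cube $[0,\bar y]^n$, as in \cite{LPW}. Indeed, $y$ is then bounded by Lemma \ref{lem:bound}, and it is non-negative by \eqref{eq:duality} applied to all $b\ge a$.

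\begin{assumption}[Small coupling]\label{ass:small}
The maps $\hat a$ and $\upsilon$ are Lipschitz on $\R^n_+\times\R^d_+\times\mathcal Y$, and
\[
C_4C_1+C_5(C_2+C_3C_1)<1 .
\]
Here, with $C_\sigma=\max_i|\sigma_i|$, $C_\gamma=\max_i|\gamma_i|$ and $\underline\delta=\min_i\delta_i$,
\begin{gather*}
\nu_p=C_{\Phi,e}+2C_{\Phi,p}+C_\gamma^2,\qquad
\nu_k=C_{\hat a,p}+C_{\hat a,y}+2C_{\hat a,k}+C_\sigma^2-2\underline\delta,\\
\nu_y=C_{\upsilon,k}+C_{\upsilon,p}+2C_{\upsilon,y}+C_\sigma^2-2(\underline\delta+\rho),\qquad
\tau=\frac1T\int_0^Te^{\nu_yt}\dd t,\\
C_1=C_{\Phi,e}C_\phi^2Te^{\nu_pT},\qquad
C_2=(2C_{\nabla_kg,k}^2+TC_{\upsilon,k})\tau,\qquad
C_3=(2C_{\nabla_kg,p}^2+TC_{\upsilon,p})\tau,\\
C_4=C_{\hat a,p}Te^{\nu_k^+T},\qquad C_5=C_{\hat a,y}Te^{\nu_k^+T}.
\end{gather*}
\end{assumption}

\begin{lemma}\label{lem:unique}
Under Assumption \ref{ass:monotone} or Assumption \ref{ass:small}, any two solutions of \eqref{eq:fbsde} on the same set-up coincide.
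\end{lemma}

\begin{proof}
It suffices to identify $(k,p,y)$, which determines $(z,z^0,M)$.

\medskip\noindent
\textit{Monotone case.}
Let
\[
V_t=e^{-\rho t}\big(\Delta k_t\cdot\Delta y_t-\tfrac12\Delta p_t^\top A\Delta p_t-\tfrac12\Delta k_t^\top B\Delta k_t\big),
\]
so that $V_0=0$. In It\^o's formula, the covariation of $\Delta k$ and $\Delta y$ cancels the term $\Delta k\cdot\diag(\hat\sigma\Delta z)$, and we obtain
\[
\E[V_T]=\E\int_0^Te^{-\rho t}\,\E^1[\Xi_t]\,\dd t .
\]
For a fixed point of $\Omega^0$, the values $p_t$ and $p'_t$ are deterministic, so Assumption \ref{ass:monotone} applies under $\E^1$. The left-hand side is non-positive by \eqref{eq:terminal}. The right-hand side is positive unless the two triples coincide almost everywhere.

\medskip\noindent
\textit{Small coupling.}
Let $v_k(t)=\E|\Delta k_t|^2$, and define $v_p$ and $v_y$ likewise. It\^o's formula and Young's inequality give, in the sense of distributions,
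\begin{gather*}
\dot v_p\le\nu_pv_p+C_{\Phi,e}C_\phi^2v_k,\qquad
\dot v_k\le\nu_kv_k+C_{\hat a,p}v_p+C_{\hat a,y}v_y,\\
-\dot v_y\le\nu_yv_y+C_{\upsilon,k}v_k+C_{\upsilon,p}v_p .
\end{gather*}
Moreover, $v_p(0)=v_k(0)=0$ and $v_y(T^-)\le v_y(T)\le2C^2_{\nabla_kg,k}v_k(T)+2C^2_{\nabla_kg,p}v_p(T)$. Put $\bar v_k=\sup v_k$, $\bar v_p=\sup v_p$ and $\bar v_y=\frac1T\int_0^Tv_y$. Integration yields
\[
\bar v_p\le C_1\bar v_k,\qquad \bar v_y\le C_2\bar v_k+C_3\bar v_p,\qquad \bar v_k\le C_4\bar v_p+C_5\bar v_y .
\]
By Assumption \ref{ass:small}, all three quantities vanish.
\end{proof}

\begin{theorem}\label{thm:strong}
Suppose that the assumptions of Section \ref{sec:assumptions} hold, together with Assumption \ref{ass:monotone} or Assumption \ref{ass:small}. Then every set-up carries exactly one strong equilibrium, and it gives the only solution of \eqref{eq:N}.
\end{theorem}

\begin{proof}
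By Lemma \ref{lem:unique} and Corollary \ref{cor:N}, only existence remains to be proved. Take the equilibrium built in Theorem \ref{thm:weak}, and write $Q=\pi^0(\dd w^0)q_{w^0}(\dd m)$. For $t\le T$ and bounded Borel $\chi$, the variable $\bar\chi=\int\chi(m_{|t})\,q_{w^0}(\dd m)$ is almost surely a function of $w^0_{|t}$, by the definition of $\cQ$.

Give $\sW^0\times\cM\times\cM$ the law $\pi^0(\dd w^0)q_{w^0}(\dd m)q_{w^0}(\dd m')$ and the filtration generated by $(w^0_{|t},m_{|t},m'_{|t})$. Form its augmented product with $\Omega^1$. Let $X$ be a c\`adl\`ag martingale of the original filtration $\F$, let $Z$ be bounded and $\cF_t$-measurable, and let $s\ge t$. Then
\[
\E\big[(X_s-X_t)Z\chi(m'_{|t})\big]=\E\big[(X_s-X_t)Z\bar\chi\big]=0 .
\]
So $X$ remains a martingale in the larger filtration, and the same is true with $m$ and $m'$ exchanged. The new space is thus a set-up on which both copies of the equilibrium solve \eqref{eq:fbsde}. By Lemma \ref{lem:unique} and \eqref{eq:consistent}, $m=m'$ almost surely.

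Since $m$ and $m'$ are independent given $w^0$, the measure $q_{w^0}$ is almost surely a Dirac mass. Hence $\chi(m_{|t})=\bar\chi$, and $\F$ is the augmented filtration of the noises. Martingale representation gives $M=0$. The solution is then a non-anticipative function of $(w^0,w)$, so it defines a strong equilibrium on every set-up.
\end{proof}

\paragraph{Example.}
Assumption \ref{ass:small} has the form of the condition in \cite[Theorem 4.2]{LPW}, with recomputed constants. In particular, the printed $C_1$ contains $C_\phi$ in place of $C_\phi^2$, and the printed exponent in $C_4$ and $C_5$ has no positive part. We show that the printed condition does not imply uniqueness.

Take $n=d=T=1$, any $\sigma_1$, any $\delta,\rho>0$ with $\delta+\rho=\ln2$, and, for $\varepsilon>0$,
\begin{gather*}
u=\ln,\quad F\equiv1,\quad g(k,p)=\varepsilon kp,\quad \phi(k)=50k/\varepsilon,\quad \Phi(e,p)=e,\\
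\gamma_1=0,\quad\eta=0,\quad\kappa=10^{-3},\quad\theta=1/10 .
\end{gather*}
These data satisfy the assumptions listed in \cite[Section 4.1]{LPW}, where ``increasing'' is read in the wide sense, as the production function given there requires. Here $\upsilon=0$, and $\hat a$ is a $1$-Lipschitz function of $y$ alone. As $\varepsilon\to0$, the printed constants satisfy
\[
C_2=C_4=0,\qquad C_1=O(\varepsilon^{-1}),\qquad C_3=O(\varepsilon^2),\qquad C_5=O(1).
\]
So the printed condition holds for small $\varepsilon$.

For $x\ge0$, set $y_t=2^{t-1}x$, $z=z^0=0$ and $a_t=\hat a(y_t)$. This gives a strong equilibrium exactly when
\[
x=\Psi(x):=50\int_0^1\E[k^a_t]\dd t .
\]
The map $\Psi$ is continuous and does not depend on $\varepsilon$. Clearly $\Psi(0)>0$. For $x=1/2$, \eqref{eq:foc} gives $a_t\le e^{-5}$, so $\Psi(1/2)\le50(10^{-3}+e^{-5})<1/2$. For $x=6$, we have $y_t\ge3$, hence $a_t\ge1/2$ and $\E[k^a_t]\ge t/4$, so $\Psi(6)\ge50/8>6$. There are therefore at least two equilibria for every $\varepsilon$.

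\end{document}
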